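\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\kp}{\tilde K}
\newcommand{\xh}{\hat X}
\newcommand{\uh}{\hat U}
\newcommand{\gm}{\gamma_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\col}{\operatorname{col}}

\title{A Short Proof of the Robustness of Kernel Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel $k$-means is usually relaxed either to a semidefinite program (SDP) or
to a singular value decomposition of the kernel matrix (K-SVD). Yan and Sarkar
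bounded the number of points that each method misclusters in a high dimensional
sub-gaussian mixture with arbitrary outliers. We give a short proof of their
theorem, with explicit constants, that quotes no result from matrix
perturbation theory or concentration of measure. The deterministic part rests
on one inequality for vectors whose entries sum to zero. Applied to the rows of
an outlier-free copy of the kernel matrix, it bounds the error of the SDP in a
single line. Applied to eigenvalues, it controls the eigenvector step of both
methods. For the Gaussian kernel it also improves the outlier term for K-SVD,
which for equidistant clusters of equal variance becomes of the same order as
that of the SDP.
\end{abstract}

\section{Introduction}
Kernel methods can cluster data whose groups are not separated by hyperplanes.
One forms a matrix of pairwise similarities and relaxes the kernel $k$-means
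objective \cite{DGK}, either to an eigenvector problem or to an SDP. Real data
often contain points that belong to no cluster, so it matters how the two
relaxations react to such points.

Yan and Sarkar \cite{YS} studied this for a sub-gaussian mixture in the
signal-plus-noise scaling of \cite{ElK}, where $m$ of the $n$ points are
arbitrary. Their main result is a misclustering bound for both methods (their
Theorem~4), together with an $\ell_1$ error bound for the SDP solution (their
Theorem~2). The proof compares the SDP objective with a population kernel,
splits the resulting error into noise and outlier parts, and absorbs the noise
part by $\ell_1$--$\ell_\infty$ duality. It imports sub-gaussian and
sub-exponential tail inequalities from \cite{Ver}, and a variant of the
Davis--Kahan theorem from \cite{YWS}.

Comparison with a reference matrix is a common way to analyze clustering SDPs
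\cite{GV,MVW}. In \cite{YS2} it is extended to weak assortativity, where each
cluster has its own level of internal similarity. Amini and Levina \cite{AL},
who introduced the SDP used here, had shown that this condition suffices in
block models. The closest later work on outliers that we know is \cite{SSH}. It
treats a different relaxation, again through a reference matrix and the
Davis--Kahan theorem. Other work uses heavier tools to reach smaller separations
\cite{FC,VG} or to obtain dimension-free concentration of kernel matrices
\cite{AR}. These results concern other models or estimators, and we know of no
proof of the theorem of \cite{YS} other than the original one.

In this paper we ask how little is needed to prove that theorem. We follow the
stages of the algorithms, as \cite{YS} does, and make three simplifications.
First, we compare the kernel matrix with that of a clean sample, in which the
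outliers have been redrawn as inliers. The SDP bound only needs each row of this
matrix to be correctly ordered with a margin, so there is no noise term to split
off or absorb. Second, the scalar inequality that exploits this margin also
handles the eigenvectors, so no separate perturbation theorem is needed. Third,
one direct bound on a moment generating function replaces the two tail estimates
and the lemmas quoted for them. The proof uses only the spectral and singular
value decompositions and the inequalities of Cauchy--Schwarz and Markov.

The ingredients have precedents. The scalar inequality is a quantitative form of
the bathtub principle \cite{LL}. Its use on the rows of a block-constant matrix
is implicit in \cite[Lemma~2]{YS}, and bounding the outlier rows by the row-sum
constraint is also from \cite{YS}. Its use on eigenvalues gives the curvature
lemma of Vu and Lei \cite{VL}, who deduced a $\sin\Theta$ bound from it as we
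do. The $k$-means step is that of \cite{RCY}. Regarding outliers as replaced
members of a clean sample is standard in robust statistics, and the tail bound
follows Bernstein's classical method. Our contribution is the reduction of the
theorem to this one inequality, and the sharper K-SVD bound that comes with it.

Section~\ref{sec:setup} describes the model and the algorithms.
Section~\ref{sec:main} states the results, and Section~\ref{sec:proof} contains
the whole proof of the theorem of Yan and Sarkar. The appendices discuss its
hypotheses and prove the sharper bound.

\section{Problem Setup}
\label{sec:setup}
We observe $Y_1,\dots,Y_n\in\bR^p$. Each index $i$ has a label $z_i\in[r]$,
where $2\le r<n$, and each label is carried by $s=n/r$ indices. Let
$Z\in\{0,1\}^{n\times r}$ be the membership matrix and $X_0=ZZ^T$. There are
$m<n$ outliers, divided equally among the labels. Their values are arbitrary and
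may depend on the other points. The inliers are
\[
Y_i=\mu_{z_i}+W_i/\sqrt p ,
\]
where the coordinates $W_{it}$ are independent, with mean zero, variance
$\sigma_{z_i}^2$, and $\bE\exp(W_{it}^2/b^2)\le2$ for a constant $b$.

\begin{assumption}
\label{ass}
The kernel matrix is $K_{ij}=f(\|Y_i-Y_j\|^2)$, where $f:[0,\infty)\to[-1,1]$ is
$C_0$-Lipschitz.
\end{assumption}

The main example is the Gaussian kernel $f(x)=e^{-\eta x}$. Put
$d_{k\ell}=\|\mu_k-\mu_\ell\|$ and
$q_{k\ell}=d_{k\ell}^2+\sigma_k^2+\sigma_\ell^2$. The population kernel and the
separation are
\[
\kp_{ij}=\begin{cases}f(q_{z_iz_j})&i\ne j,\\ f(0)&i=j,\end{cases}
\qquad\qquad
\gm=\min_{k\ne\ell}\,\bigl(f(q_{kk})-f(q_{k\ell})\bigr).
\]
To make the constants explicit, fix $L\ge1$ such that
\begin{equation}
\label{eq:L}
|f(x)-f(q_{k\ell})|\le L\,\frac{|x-q_{k\ell}|}{4b^2+d_{k\ell}^2}
\qquad\text{for all }x\ge0\text{ and }k,\ell\in[r],
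\end{equation}
and put $\rho=1/(192L^2)$. Under Assumption~\ref{ass} we can take
$L=1+C_0(4b^2+\max d_{k\ell}^2)$. For the Gaussian kernel we can take
$L=1+4b^2\eta$ wherever the centers lie, since by convexity a chord with an
endpoint at $q$ has slope at most $\min\{\eta,1/q\}$ in absolute value.

For matrices, $\ip AB=\operatorname{trace}(A^TB)$, the norms $\|\cdot\|_1$ and
$\|\cdot\|_\infty$ are entrywise, $\|\cdot\|_F$ is the Frobenius norm, and
$\col(A)$ is the column space. Eigenvalues are listed in decreasing order.

\subsection{Two kernel clustering algorithms}
\paragraph{SDP relaxation}
Let $\xh$ be any solution of
\begin{equation}
\label{eq:sdp}\tag{SDP-1}
\max_X\ \ip KX\quad\text{subject to}\quad
X\succeq0,\ \ X\ge0,\ \ X\mathbf 1=s\mathbf 1,\ \ \operatorname{diag}(X)=\mathbf 1 .
\end{equation}
Let $\uh\in\bR^{n\times r}$ consist of $r$ leading orthonormal eigenvectors of
$\xh$, and apply $k$-means to its rows.

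\paragraph{K-SVD}
Do the same with $K$ in place of $\xh$. For the Gaussian kernel $K\succeq0$, so
the leading eigenvectors are also the leading singular vectors.

\medskip
As in \cite{YS}, $k$-means is solved exactly. It returns a matrix $C$ that
minimizes $\|C-\uh\|_F$ among matrices with at most $r$ distinct rows, and the
row $C_i$ is the centroid assigned to point $i$. Let $U=Z/\sqrt s$, and let $O$
be an orthogonal matrix minimizing $\|\uh-UO\|_F$. The errors are measured by
\[
\cM=\bigl\{i:\ \|C_i-(UO)_i\|\ge1/\sqrt{2s}\bigr\}.
\]
This is the set used in \cite{YS}, since a change to any other orthonormal basis
of $\col(Z)$ is absorbed by $O$. We write $\cM_{sdp}$ and $\cM_{ksvd}$ for the
two algorithms.

\section{Main results}
\label{sec:main}
We start with the clean sample. Keep the inliers, and replace each outlier by an
independent copy of an inlier with the same label. Call the resulting points
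$Y'_i$ and their kernel matrix $K'$. Then $K'=K$ outside $m$ rows and $m$
columns, and every entry of $K'$ concentrates.

\begin{theorem}
\label{th:tail}
For all $i,j$ and $\epsilon>0$, we have
$\bP(|K'_{ij}-\kp_{ij}|>\epsilon)\le2e^{-\rho p\epsilon^2}$. Consequently,
\begin{align*}
\bP(\|K'-\kp\|_\infty>\epsilon)&\le n^2e^{-\rho p\epsilon^2},\\
\bP(\|K'-\kp\|_F>n\epsilon)&\le\delta(\epsilon):=
\min\Bigl\{n^2e^{-\rho p\epsilon^2},\ \frac{2}{\rho p\epsilon^2}\Bigr\}.
\end{align*}
\end{theorem}

The rest of the argument is deterministic and depends on the following fact.

\begin{lemma}[Margin inequality]
\label{lem:margin}
Let $a,x\in\bR^n$ with $\sum_jx_j=0$. If $a_j-a_{j'}\ge g$ whenever
$x_j>0>x_{j'}$, then $\sum_ja_jx_j\ge\frac g2\|x\|_1$.
\end{lemma}
\begin{proof}
We may assume $x\neq0$. The positive and negative parts of $x$ each have mass
$\frac12\|x\|_1$, so
$\sum_ja_jx_j\ge\frac12\|x\|_1\bigl(\min_{x_j>0}a_j-\max_{x_j<0}a_j\bigr)$.
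\end{proof}

The next two theorems are finite-sample forms of Theorems~2 and~4 of \cite{YS}.

\begin{theorem}
\label{th:sdp}
Suppose $\gm>0$. With probability at least $1-n^2e^{-\rho p\gm^2/16}$, every
solution of \eqref{eq:sdp} satisfies
\[
\|\xh-X_0\|_1\le\frac{32\,mn}{r\gm}.
\]
In particular, $\xh=X_0$ on this event if there are no outliers.
\end{theorem}

For K-SVD, let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\kp$ and
let $\Delta=\lambda_r-\lambda_{r+1}>0$. The definition of $\cM_{ksvd}$ in
\cite{YS} presupposes that the $r$ leading eigenvectors of $\kp$ span $\col(Z)$,
and we keep this convention in all statements about K-SVD. For the Gaussian
kernel it holds automatically if $n>r^2$ or $\lambda_r\ge1$
(Appendix~\ref{app:hyp}).

\begin{theorem}
\label{th:mis}
On the event of Theorem~\ref{th:sdp},
\[
|\cM_{sdp}|\le\frac{1024\,m}{\gm}.
\]
For every $\epsilon>0$, with probability at least $1-\delta(\epsilon)$,
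\[
|\cM_{ksvd}|\le\frac{256\,mn^2+32\,n^3\epsilon^2}{r(\lambda_r-\lambda_{r+1})^2}.
\]
\end{theorem}

\begin{remark}
Take $\epsilon=c\sqrt{\log p/p}$ and, for the SDP, $\gm\ge4\epsilon$. This gives
the rates of \cite{YS} with their failure probability $n^2p^{-\rho c^2}$. As in
their proof, $c$ must be large enough for that probability to vanish. For K-SVD
even this is unnecessary, since $\delta(\epsilon)\le2/(\rho c^2\log p)$ for
every $n$.
\end{remark}

\begin{remark}
On two points we follow the proofs in \cite{YS} and not the printed statements.
The noise has independent coordinates, which their use of Bernstein's inequality
requires. Also, the $\ell_1$ bound is $O_P(mn/(r\gm))$, where their Theorem~2
prints $o_P$. Appendix~\ref{app:hyp} shows that the result is false otherwise.
Our $\gm$ is the one in their statements. Their appendix works with
$\min_kf(q_{kk})-\max_{k\ne\ell}f(q_{k\ell})$, which can be smaller.
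\end{remark}

\begin{remark}
Suppose $|\cM|<(n-m)/r$, so that each cluster has an inlier outside $\cM$. The
open balls of radius $1/\sqrt{2s}$ around the $r$ distinct rows of $UO$ are
disjoint. Each contains a centroid, hence exactly one. So the inliers occupy all
$r$ output clusters, and all points outside $\cM$ are labeled correctly up to a
permutation. For the SDP this applies when $m<n\gm/(1025r)$, which is the
outlier tolerance of \cite[Corollary~1]{YS}.
\end{remark}

The clean sample and Lemma~\ref{lem:margin} also give a better outlier term for
K-SVD. This result is not needed for the theorems above, and it is proved in
Appendix~\ref{app:sharp}.

\begin{proposition}
\label{prop}
For the Gaussian kernel and every $\epsilon>0$, with probability at least
$1-\delta(\epsilon)$,
\[
|\cM_{ksvd}|\le\frac{640\,mn\lambda_r+200\,n^3\epsilon^2}{r(\lambda_r-\lambda_{r+1})^2}.
\]
\end{proposition}

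\begin{remark}
Here one factor $n$ has become $\lambda_r\le n/r$. If the centers are
equidistant and the variances equal, then
$\kp=\gm X_0+f(q_{12})\mathbf 1\mathbf 1^T+(1-f(q_{11}))I$, so $\Delta=s\gm$ and
$\lambda_r\le\Delta+1$. When $s\gm\ge1$, the outlier term is therefore at most
$1280\,m/\gm$. This has the order of the SDP bound, whereas
\cite[Corollary~2]{YS} gives $mr/\gm^2$.
\end{remark}

\section{Proof of the main results}
\label{sec:proof}

\subsection{Proof of Theorem~\ref{th:tail}}
The diagonals of $K'$ and $\kp$ agree, so fix $i\ne j$, with labels $k,\ell$.
Write the $t$-th coordinate of $Y'_i-Y'_j$ as $2b(\alpha_t+\xi_t)/\sqrt p$, with
$\alpha_t$ constant and $\bE\xi_t=0$. The $\xi_t$ are independent. Each is the
average of $W_{it}/b$ and $-W_{jt}/b$, where $W$ is the noise of the clean
sample. Convexity gives $\bE e^{\xi_t^2}\le2$, and hence $\bE\xi_t^2\le1$. Put
\[
V_t=2\alpha_t\xi_t+\xi_t^2-\bE\xi_t^2,\qquad T=\sum_t(1+\alpha_t^2)\ge p .
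\]
Then $\|Y'_i-Y'_j\|^2-q_{k\ell}=\frac{4b^2}{p}\sum_tV_t$ and
$4b^2+d_{k\ell}^2=\frac{4b^2}pT$. So \eqref{eq:L} reads
$|K'_{ij}-\kp_{ij}|\le L|\sum_tV_t|/T$.

Drop the index $t$, and let $y=1+\xi^2$ and $|\theta|\le1/4$. From
$|V|\le2|\alpha\xi|+y$ we get both $|V|\le(1+|\alpha|)y$ and
$|\theta V|\le4\theta^2\alpha^2+y/2$. Now $e^u\le1+u+\frac12u^2e^{|u|}$ for all
$u$, and $\bE[y^2e^{y/2}]\le8\,\bE e^y\le16e<44$. Since $\bE V=0$,
\[
\bE e^{\theta V}\le1+44\,\theta^2(1+\alpha^2)e^{4\theta^2\alpha^2}
\le e^{48\theta^2(1+\alpha^2)} .
\]
We may assume $\epsilon\le2$, because $|f|\le1$. Multiply over $t$ and apply
Markov's inequality with $\theta=\pm\epsilon/(96L)$:
\[
\bP\Bigl(\Bigl|\sum_tV_t\Bigr|>\frac{\epsilon T}L\Bigr)
\le2e^{-T\epsilon^2/(192L^2)}\le2e^{-\rho p\epsilon^2}.
\]
This is the entrywise bound. A union bound over pairs gives the claim for
$\|\cdot\|_\infty$, and with it the first term of $\delta(\epsilon)$.
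Integrating the tail gives $\bE(K'_{ij}-\kp_{ij})^2\le2/(\rho p)$, and Markov's
inequality then gives the second term. \qed

\subsection{Proof of Theorem~\ref{th:sdp}}
Work on the event $\|K'-\kp\|_\infty\le\gm/4$, and let $D=X_0-\xh$. The rows of
$D$ sum to zero and its diagonal vanishes. The constraints also give
$0\le\xh_{ij}\le1$. So if $D_{ij}>0>D_{ij'}$, then $j\neq i$ and
$z_j=z_i\ne z_{j'}$, whence $K'_{ij}-K'_{ij'}\ge\gm/2$. Therefore
\[
\frac{\gm}4\|D\|_1\ \le\ \ip{K'}D\ \le\ \ip{K'-K}D\ \le\ 8ms .
\]
The first inequality is Lemma~\ref{lem:margin}, applied to each row. The second
holds because $\xh$ is optimal and $X_0$ is feasible. For the third, $K'-K$ has
entries in $[-2,2]$ and is supported on $m$ rows and $m$ columns, while each row
or column of $D$ has $\ell_1$ norm at most $2s$. \qed

\subsection{Proof of Theorem~\ref{th:mis}}
The same chain of inequalities, with eigenvalues in place of the entries of a
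row, handles the last step of both algorithms.

\begin{lemma}
\label{lem:round}
Let $M$ be a symmetric matrix with $g=\lambda_r(M)-\lambda_{r+1}(M)>0$ whose $r$
leading eigenvectors span $\col(Z)$. If $\uh$ consists of $r$ leading
orthonormal eigenvectors of a symmetric matrix $A$, and $H=UU^T-\uh\uh^T$, then
\[
|\cM|\le8s\|H\|_F^2\le32s\,\|M-A\|_F^2/g^2 .
\]
\end{lemma}
\begin{proof}
Let $v_1,\dots,v_n$ be an ordered orthonormal eigenbasis of $M$, and put
$x_j=v_j^THv_j$. We have $Hv_j=(I-\uh\uh^T)v_j$ for $j\le r$ and
$Hv_j=-\uh\uh^Tv_j$ for $j>r$. As $\uh\uh^T$ is an orthogonal projection,
\begin{equation}
\label{eq:x}
x_j=\|Hv_j\|^2\quad(j\le r),\qquad x_j=-\|Hv_j\|^2\quad(j>r).
\end{equation}
Thus $\|x\|_1=\|H\|_F^2$. Also $\sum_jx_j=\operatorname{trace}H=0$ and
$\sum_j\lambda_j(M)x_j=\ip MH$, so Lemma~\ref{lem:margin} gives
$\ip MH\ge\frac g2\|H\|_F^2$. The same argument in an eigenbasis of $A$, with
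margin $0$, gives $\ip A{-H}\ge0$. Hence
\[
\frac g2\|H\|_F^2\ \le\ \ip MH\ \le\ \ip{M-A}H\ \le\ \|M-A\|_F\|H\|_F ,
\]
which proves the second inequality of the lemma.

For the first, take a singular value decomposition
$U^T\uh=R_1\operatorname{diag}(\tau)R_2^T$, where $0\le\tau_k\le1$. Comparing
$O$ with $R_1R_2^T$ gives
\[
\|\uh-UO\|_F^2\le2\sum_k(1-\tau_k)\le2\sum_k(1-\tau_k^2)=\|H\|_F^2 .
\]
Since $UO$ has $r$ distinct rows, $\|C-\uh\|_F\le\|UO-\uh\|_F$, and so
$\|C-UO\|_F^2\le4\|H\|_F^2$. Each $i\in\cM$ contributes at least $1/(2s)$ to the
left side.
\end{proof}

\textbf{Analysis of $|\cM_{sdp}|$:}
Take $A=\xh$ and $M=X_0=sUU^T$, so that $g=s$. The entries of $X_0-\xh$ lie in
$[-1,1]$, so Theorem~\ref{th:sdp} gives
$\|M-A\|_F^2\le\|X_0-\xh\|_1\le32ms/\gm$. Lemma~\ref{lem:round} gives the first
bound.

\textbf{Analysis of $|\cM_{ksvd}|$:}
Take $A=K$ and $M=\kp$, so that $g=\Delta$. The matrices $K$ and $K'$ differ in
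at most $2mn$ entries, and $|K_{ij}-\kp_{ij}|\le2$ always. With probability at
least $1-\delta(\epsilon)$ we therefore have
$\|M-A\|_F^2\le8mn+n^2\epsilon^2$. Lemma~\ref{lem:round} gives the second bound.
\qed

\section{Conclusion}
The guarantees of Yan and Sarkar follow from an entrywise tail bound and one
margin inequality. For the SDP, the margin lies between the within-cluster and
between-cluster entries in each row of the clean kernel matrix. For the
eigenvector step, it lies between the $r$-th and $(r+1)$-st eigenvalues. For the
Gaussian kernel, the method also shows that the factor $r/\gm$ between the two
outlier terms in \cite{YS} can be removed. Our bound for K-SVD still has a noise
term, which the bound for the SDP does not.

{\small
\begin{thebibliography}{99}
\bibitem{AL} A.~A. Amini and E.~Levina. On semidefinite relaxations for the
block model. \emph{Ann. Statist.} 46:149--179, 2018.
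\bibitem{AR} A.~A. Amini and Z.~S. Razaee. Concentration of kernel matrices with
application to kernel spectral clustering. \emph{Ann. Statist.} 49:531--556,
2021.
\bibitem{DGK} I.~S. Dhillon, Y.~Guan and B.~Kulis. Kernel $k$-means, spectral
clustering and normalized cuts. In \emph{KDD}, 2004.
\bibitem{ElK} N.~El Karoui. On information plus noise kernel random matrices.
\emph{Ann. Statist.} 38:3191--3216, 2010.
\bibitem{FC} Y.~Fei and Y.~Chen. Hidden integrality and semi-random robustness
of SDP relaxation for sub-Gaussian mixture model. arXiv:1803.06510.
\bibitem{GV} O.~Gu\'edon and R.~Vershynin. Community detection in sparse
networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields}
165:1025--1049, 2016.
\bibitem{LL} E.~H. Lieb and M.~Loss. \emph{Analysis}, 2nd edition. American
Mathematical Society, 2001.
\bibitem{MVW} D.~G. Mixon, S.~Villar and R.~Ward. Clustering subgaussian
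mixtures by semidefinite programming. arXiv:1602.06612.
\bibitem{RCY} K.~Rohe, S.~Chatterjee and B.~Yu. Spectral clustering and the
high-dimensional stochastic blockmodel. \emph{Ann. Statist.} 39:1878--1915,
2011.
\bibitem{SSH} P.~R. Srivastava, P.~Sarkar and G.~A. Hanasusanto. A robust
spectral clustering algorithm for sub-Gaussian mixture models with outliers.
\emph{Oper. Res.} 71:224--244, 2023.
\bibitem{VG} L.~C. Vankadara and D.~Ghoshdastidar. On the optimality of kernels
for high-dimensional clustering. arXiv:1912.00458.
\bibitem{Ver} R.~Vershynin. Introduction to the non-asymptotic analysis of
random matrices. arXiv:1011.3027.
\bibitem{VL} V.~Q. Vu and J.~Lei. Minimax sparse principal subspace estimation
in high dimensions. \emph{Ann. Statist.} 41:2905--2947, 2013.
\bibitem{YS} B.~Yan and P.~Sarkar. On robustness of kernel clustering. In
\emph{NIPS}, pages 3098--3106, 2016. arXiv:1606.01869, whose numbering we use.
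\bibitem{YS2} B.~Yan and P.~Sarkar. Covariate regularized community detection in
sparse graphs. arXiv:1607.02675.
\bibitem{YWS} Y.~Yu, T.~Wang and R.~J. Samworth. A useful variant of the
Davis--Kahan theorem for statisticians. \emph{Biometrika} 102:315--323, 2015.
\end{thebibliography}}

\section*{Appendix}
\appendix

\section{Remarks on the hypotheses}
\label{app:hyp}
Throughout the appendices the kernel is Gaussian. We use the standard fact that
Gaussian kernel matrices are positive semidefinite, and positive definite for
distinct points.

\paragraph{The population eigenvectors}
Write $\kp=ZBZ^T+\Lambda$, where $B_{k\ell}=f(q_{k\ell})$ and $\Lambda$ is
diagonal with $\Lambda_{ii}=1-f(q_{z_iz_i})\in[0,1)$. The matrix $B$ is a
diagonal rescaling of the kernel matrix of the centers, so $B\succeq0$. Both
$\col(Z)$ and its orthogonal complement are invariant under $\kp$, and $\kp$
acts as $\Lambda$ on the complement. Hence the $r$ leading eigenvectors span
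$\col(Z)$ whenever $\lambda_r>\max_i\Lambda_{ii}$.

This is clear if $\lambda_r\ge1$. It also holds if $n>r^2$ and $\Delta>0$. In
that case the largest entry of $\Lambda$ occurs at least $s\ge r+1$ times, so
$\kp\succeq\Lambda$ gives $\lambda_r>\lambda_{r+1}\ge\max_i\Lambda_{ii}$.

Whenever the leading eigenspace is $\col(Z)$, we have $0\le\lambda_{r+1}<1$ and
$\lambda_r\ge s\lambda_{\min}(B)$. For fixed parameters and distinct centers,
$\Delta$ is thus of order $n$. Theorem~\ref{th:mis} then shows that K-SVD is
weakly consistent when $m=o(n)$ and $p\to\infty$.

\paragraph{The $\ell_1$ error need not be $o(mn/(r\gm))$}
Let $r=m=2$ and $p=n\to\infty$, with $\gm>0$ fixed. Draw each outlier from the
distribution of the other cluster. The data are then an outlier-free sample for
the partition in which the two outliers exchange labels. By
Theorem~\ref{th:sdp}, $\xh$ is the matrix of that partition with probability
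tending to one. In that case $\|\xh-X_0\|_1=4(n-2)$.

\paragraph{Isotropic sub-gaussian noise is not enough}
Let $r=2$, $m=0$, $\eta=1$ and $p=n\to\infty$. Take
$W_i=\sqrt2\,\sigma\zeta_iG_i$, where $\zeta_i$ is uniform on $\{0,1\}$,
$G_i\sim N(0,I_p)$, and all of these are independent. Then $W_i$ is a
sub-gaussian vector with covariance $\sigma^2I_p$, but its coordinates are
dependent. Choose $e^{-2\sigma^2}=1/4$ and $e^{-d_{12}^2}=1/2$, so that
$\gm=1/8$.

Uniformly over $i\ne j$, the entry $K_{ij}$ equals
$4^{-\zeta_i-\zeta_j}+o_P(1)$ within a cluster and
$\frac12\,4^{-\zeta_i-\zeta_j}+o_P(1)$ between clusters. So $\ip K{X_0}/n^2$
tends to $\frac12(\frac58)^2=\frac{50}{256}$ in probability. Now split the
points according to $\zeta_i$, and move $o_P(n)$ of them to balance the two
parts. The normalized objective of this partition tends to
$\frac14(1+\frac1{16})\frac34=\frac{51}{256}$. Hence
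$\|\xh-X_0\|_1\ge\ip K{\xh-X_0}\ge(\frac1{256}-o_P(1))n^2$, although there are
no outliers.

\section{Proof of Proposition~\ref{prop}}
\label{app:sharp}
Factor the kernel matrix of all the points $Y_i$ and $Y'_i$ together. This gives
$K'=\Phi\Phi^T$ and $K=(\Phi+N)(\Phi+N)^T$, where the inlier rows of $N$ vanish.
Each other row has squared norm $2-2f(\|Y_i-Y'_i\|^2)\le2$, so
$\|N\|_F^2\le2m$.

Use the notation of Lemma~\ref{lem:round} with $A=K$ and $M=\kp$. Put
$w=\Delta/(4\lambda_r)$, which is at most $1/4$ because $\lambda_{r+1}\ge0$.
Since $-I\preceq H\preceq I$ and $\|H\Phi\|_F^2=\ip{K'}{H^2}$,
\[
0\ge\ip KH=\ip{K'}H+2\ip N{H\Phi}+\ip N{HN}
\ge\ip{K'}{H-wH^2}-\Bigl(1+\frac1w\Bigr)\|N\|_F^2 .
\]
Thus $\ip{K'}{H-wH^2}\le10m\lambda_r/\Delta$.

By \eqref{eq:x}, $\ip{\kp}{H-wH^2}=\sum_ja_jx_j$, where $a_j=(1-w)\lambda_j$ for
$j\le r$ and $a_j=(1+w)\lambda_j$ for $j>r$. These two groups are separated by
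the margin $\Delta-w(\lambda_r+\lambda_{r+1})\ge\Delta/2$. Also
$\|H-wH^2\|_F\le\frac54\|H\|_F$. On the event $\|K'-\kp\|_F\le n\epsilon$,
Lemma~\ref{lem:margin} therefore gives
\[
\frac\Delta4\|H\|_F^2\le\ip{\kp}{H-wH^2}
\le\frac{10m\lambda_r}\Delta+\frac54n\epsilon\|H\|_F
\le\frac{10m\lambda_r}\Delta+\frac{25n^2\epsilon^2}{8\Delta}+\frac\Delta8\|H\|_F^2 .
\]
So $\|H\|_F^2\le(80m\lambda_r+25n^2\epsilon^2)/\Delta^2$, and the bound
$|\cM|\le8s\|H\|_F^2$ of Lemma~\ref{lem:round} completes the proof. \qed

\end{document}
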